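\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lm}{\lambda_{\max}}

\begin{document}

\begin{center}
{\Large\textbf{The largest eigenvalue in terms of spectral density}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Key words: random matrices, correlated entries, largest eigenvalue, stationary Gaussian fields, spectral density, large deviations.

Mathematics Subject Classification (2020): 60B20, 60G15, 60G60, 60F10.

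\begin{center}
\bigskip\textbf{Abstract}
\end{center}

We study the largest eigenvalue of the matrix $(X_{j,k}+X_{k,j})_{j,k\le n}$ built from an arbitrary real centered stationary Gaussian field, and express its mean by a deterministic variational formula in the spectral measure. The formula is exact up to arbitrarily small relative errors in the value and in the dimension $n$, and up to an additive error of the order of the largest standard deviation of the quadratic form at a unit vector. No decay of correlations is assumed, and eigenvalues are allowed to separate from the bulk. For fields with a spectral density and a compactly supported limiting spectral distribution, we obtain a necessary and sufficient condition for the normalized largest eigenvalue to converge in probability to the edge. The same formula, with no loss in the dimension, holds for every real symmetric Gaussian matrix with independent centered entries.

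\section{Introduction}

This paper concerns the largest eigenvalue of symmetric matrices whose entries come from a stationary Gaussian field. For the bulk of the spectrum, the role of the covariances is well understood. Khorunzhy and Pastur \cite{KP} treated summable covariances. Chakrabarty \textit{et al.} \cite{CHS} and Peligrad and Peligrad \cite{PP} then showed that weak dependence is unnecessary, and \cite{PP} gives an equation for the limiting spectral distribution whenever a spectral density exists. That equation does not locate the largest eigenvalue. In Section 4 we give a spectral density whose limiting distribution is the semicircle law, although the normalized matrices have unbounded expected norms.

Exact results on the largest eigenvalue are of two kinds. In the first, the eigenvalue stays at the edge predicted by a Dyson equation. This was proved under weak dependence by Boutet de Monvel and Khorunzhy \cite{BK}, Alt \textit{et al.} \cite{AEKS} and Banerjee \textit{et al.} \cite{BMP}, among others; see \cite{BDM} for nonlinear fields. The most general Gaussian results are those of Bandeira \textit{et al.} \cite{BBH,BCSH}. They require every direction in the space of matrices to carry a variance which is small by a power of $\log n$. In results of the second kind, the eigenvalue lies far from the bulk. The main stationary example is the Toeplitz matrix, for which Sen and Vir\'ag \cite{SV} found the constant in front of $\sqrt{n\log n}$.

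The picture is similar for independent entries. Lata\l a \textit{et al.} \cite{LHY} determined the expected norm for every variance profile, up to a universal factor. Conditions for convergence to the edge are given in \cite{BBK,CL,AOTY}. The transition between the two regimes was computed for diluted homogeneous matrices by Alt \textit{et al.} \cite{ADK} and Tikhomirov and Youssef \cite{TY}.

We give one formula which covers both regimes and the transition between them, for every stationary Gaussian field and for every variance profile. The solution of the Dyson equation is a local minimum of a free energy. A set of frequencies creates an eigenvalue above $\lambda$ with probability about $e^{-I}$, where $I$ is the height of a barrier around that minimum. The largest eigenvalue is the level at which these probabilities, added over disjoint sets, sum to one.

Several of our ideas have predecessors. Balancing the cost of a rare event against the number of its possible locations underlies \cite{SV,ADK,TY}. Barriers of this type appear in the physics of random potentials \cite{ZL}. Our local large deviation estimates adapt the tilting method of Guionnet and Husson \cite{GH}, and the inf--sup form of our rate is modeled on that of Ducatez \textit{et al.} \cite{DGH} for a fixed variance profile. The main new step is the passage from local estimates to the whole matrix, with no factor depending on the dimension. It uses planting, a device familiar from random constraint satisfaction \cite{AC}: we hide a vector in the matrix and use the fact that the Hessian of its posterior energy has a nonnegative mean.

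Section 2 defines the formula and states the results. They are proved in Section 3 and illustrated in Section 4.

\section{Results}

Matrices are real and symmetric unless the context says otherwise. They are ordered as quadratic forms, and a scalar also denotes that multiple of the identity. We write $\|A\|$, $\|A\|_2$ and $\lm(A)$ for the operator norm, the Hilbert--Schmidt norm and the largest eigenvalue. For $x\in\T=\R/\mathbb Z$, $|x|$ is the distance to $0$.

Let $(X_{j,k})$ be a nonzero real centered stationary Gaussian field with spectral measure $F$, so that $\E X_{0,0}X_{j,k}=\int_{\T^2}e^{2\pi\mathrm i(jx+ky)}\,\mathrm dF$. Put
\[
\X_n=(X_{j,k}+X_{k,j})_{1\le j,k\le n},\qquad B(\mathrm dx,\mathrm dy)=F(\mathrm dx,\mathrm dy)+F(\mathrm dy,\mathrm dx).
\]
Suppose for a moment that $B$ has a density $b$. By Theorem 2 in \cite{PP}, $\X_n/\sqrt n$ has a limiting spectral distribution, with Stieltjes transform $\int g(x,z)\,\mathrm dx$, where
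\begin{equation}\label{qve}
g(x,z)=-\Big(z+\int_0^1b(x,y)g(y,z)\,\mathrm dy\Big)^{-1}.
\end{equation}
We denote by $\lambda_+$ the right endpoint of its support.

Return to a general $F$ and fix $n$. Let $\mu=n^2B$ and $e_x=n^{-1/2}(e^{2\pi\mathrm ijx})_{j\le n}$, and let $\hat G(x)=e_x^*Ge_x$. Sets $U\subset\T^2$ will always be Borel and invariant under $(x,y)\mapsto(y,x)$ and $(x,y)\mapsto(-x,-y)$. Define a bilinear form $S_U$ and an order preserving linear map $\cS_U$ by
\begin{equation}\label{defS}
S_U(G,G')=\int_U\hat G(x)\hat G'(y)\,\mathrm d\mu=\Tr(G\,\cS_U[G']).
\end{equation}
We omit $U$ when $U=\T^2$. Set
\begin{equation}\label{edge}
\Lambda^0=\inf_{G>0}\lm\big(G^{-1}+\cS[G]\big).
\end{equation}
For $\lambda>\Lambda^0$, the Dyson equation $M^{-1}+\cS[M]=\lambda$ has a least positive definite solution $M_\lambda$. This equation is the finite dimensional form of \eqref{qve}. For $\psi>-M_\lambda$ let
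\begin{equation}\label{defF}
\begin{split}
\cE_\lambda(\psi)&=\Tr(M_\lambda^{-1}\psi)-\log\det(1+M_\lambda^{-1}\psi),\\
\cF_{\lambda,U}(\psi)&=\tfrac12\cE_\lambda(\psi)-\tfrac14S_U(\psi,\psi).
\end{split}
\end{equation}
The \emph{barrier} of $U$ and the associated counting function are
\begin{equation}\label{defI}
I_\lambda(U)=\inf_{\psi\ge0,\ \psi\ne0}\ \sup_{r\ge0}\cF_{\lambda,U}(r\psi),\qquad N(\lambda)=\sup\sum_ke^{-I_\lambda(U_k)},
\end{equation}
the last supremum being over finite families of disjoint sets. We put $N(\lambda)=\infty$ for $\lambda\le\Lambda^0$ and
\begin{equation}\label{defL}
\Lambda=\inf\{\lambda:N(\lambda)\le1\}.
\end{equation}
A subscript $n$ will indicate the dimension when needed. Finally, divide $\T$ into the \emph{cells} $J_i=\{x:i-\frac12<n|x|\le i+\frac12\}$, and let
\[
s_{ij}=\mu(J_i\times J_j),\qquad\sigma_n^2=\max_{i,j}s_{ij}.
\]
We shall see that $\sigma_n^2$ is comparable to $\sup_{|v|=1}\operatorname{Var}\langle v,\X_nv\rangle$.

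\begin{theorem}\label{main}
For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for every real centered stationary Gaussian field and every $n\ge2$,
\[
(1-\varepsilon)\,\E\lm(\X_{\lfloor(1-\varepsilon)n\rfloor})-C_\varepsilon\sigma_n\ \le\ \Lambda_n\ \le\ (1+\varepsilon)\,\E\lm(\X_n)+C_\varepsilon\sigma_n .
\]
\end{theorem}

The variance of $\lm(\X_n)$ is $O(\sigma_n^2)$. Hence, if $a_n$ is regularly varying and $\sigma_n=o(a_n)$, then $\lm(\X_n)/a_n\to1$ in probability if and only if $\Lambda_n/a_n\to1$. The condition $\sigma_n=o(a_n)$ is necessary for this convergence, since otherwise a single quadratic form exceeds $2a_n$ with a probability that does not tend to zero. In particular, we can decide when the limiting spectral distribution locates the largest eigenvalue.

\begin{corollary}\label{nsc}
Assume that the field has a spectral density and that $\lambda_+<\infty$. Then $\lm(\X_n)/\sqrt n\to\lambda_+$ in probability if and only if $N_n(\lambda\sqrt n)\to0$ for every $\lambda>\lambda_+$.
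\end{corollary}

The order of magnitude can be read directly from the spectral measure. The next statement is the stationary analogue of the theorem of \cite{LHY}, from which its upper bound is derived.

\begin{corollary}\label{order}
Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the numbers $s_{ij}$ in decreasing order. Up to universal factors,
\[
\E\|\X_n\|\asymp\Lambda_n\asymp\max_i\Big(\sum_js_{ij}\Big)^{1/2}+\max_k\big(s_{(k)}\log k\big)^{1/2}.
\]
\end{corollary}

Definitions \eqref{defS}--\eqref{defL} also make sense when $\T$ is replaced by $\{1,\dots,n\}$, the $e_i$ are the coordinate vectors, $\mu(\{(i,j)\})=s_{ij}$ and the sets $U$ are symmetric.

\begin{theorem}\label{indep}
Let $H$ be a real symmetric matrix whose entries on and above the diagonal are independent centered Gaussian variables, with $\E H_{ij}^2=(1+\delta_{ij})s_{ij}$. For every $\varepsilon>0$,
\[
|\E\lm(H)-\Lambda|\le\varepsilon\Lambda+C_\varepsilon\max_{i,j}\sqrt{s_{ij}},
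\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{theorem}

The proofs use the Gaussian assumption throughout, and they do not give an explicit value of $C_\varepsilon$.

\section{Proofs}

\subsection{Preliminary considerations}

1. \textbf{Models and elementary estimates.}

\medskip

A \emph{model} consists of a Euclidean space $\cH$, an index space with an involution $x\mapsto-x$, vectors $e_x\in\cH\otimes\mathbb C$ with $|e_x|\le1$ and $e_{-x}=\bar e_x$, and a finite measure $\mu$ on pairs of indices, invariant under the two maps above. Its matrix $H$ is centered Gaussian, with
\[
\E(\Tr HG)^2=2\int|e_x^TGe_y|^2\,\mathrm d\mu .
\]
The matrices in Theorems \ref{main} and \ref{indep} are of this form, and \eqref{defS}--\eqref{defL} apply to any model. We can write $H=\int e_xe_y^T\,\mathrm dW$ for a complex Gaussian random measure $W$. The matrices $H_U=\int_Ue_xe_y^T\,\mathrm dW$ are independent for disjoint sets $U$.

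A \emph{submodel} is the matrix $K$ of a measure $\mu_K\le\mu$. Quantities attached to it carry the subscript $K$, or $U$ if $K=H_U$. By Jensen's inequality, $\E\lm(K)\le\E\lm(H)$. We put $\hat v(x)=e_x^Tv$ and $P_x=\operatorname{Re}e_xe_x^*$, so that $\cS[G]=\int P_x\hat G(y)\,\mathrm d\mu$.

Our models come with finitely many cells $J_i=-J_i$ and matrices $Q_i$ such that
\begin{equation}\label{Q}
P_x\le Q_i\ \text{ for }x\in J_i,\qquad\Tr Q_i\le C,\qquad\sum_iQ_i\le C .
\end{equation}
In the \emph{stationary model} of Section 2 we take $\langle v,Q_iv\rangle=\int_{J_i}(2n|\hat v|^2+\frac2n|\hat v'|^2)$. Then \eqref{Q} follows from the Sobolev inequality on an arc and Parseval's identity. In a \emph{block model}, $\cH=\bigoplus\cH_i$ with $\dim\cH_i\le C$, we have $e_x\in\cH_i\otimes\mathbb C$ for $x\in J_i$, and $Q_i$ is the projection on $\cH_i$. The blocks $H_{ij}$, $i\le j$, are then independent. Moreover, $\cS[G]$ is block diagonal and depends only on the diagonal blocks of $G$.

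Let $s_{ij}=\mu(J_i\times J_j)$, $s_i=\max_js_{ij}$ and $s=\max_is_i$. Unless otherwise stated, we consider a sequence of stationary or block models with
\begin{equation}\label{A}
\max_i\sum_js_{ij}\le C,\qquad\sum_ie^{-C/s_i}\le C,\qquad s\to0 .
\end{equation}
Positive constants $c,C$ may depend on those in \eqref{Q} and \eqref{A} and on parameters that are held fixed. Estimates proved for every sequence of submodels are automatically uniform over submodels.

The definition of $H$ gives
\begin{equation}\label{pol}
\begin{split}
\E\langle u,Hv\rangle^2&=S(uu^T,vv^T)+\operatorname{Re}\int\hat u(x)\overline{\hat u(y)}\,\overline{\hat v(x)}\hat v(y)\,\mathrm d\mu\\
&\le2S(uu^T,vv^T),
\end{split}
\end{equation}
with equality for $u=v$. On $J_i\times J_j$ we have $|e_{\pm x}^TGe_y|^2\le4\Tr(Q_iGQ_jG)$. Therefore
\begin{gather}
\E(\Tr HG)^2\le8\sum_{i,j}s_{ij}\Tr(Q_iGQ_jG)\le Cs\|G\|_2^2,\label{var}\\
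\|\E[HGH]-\cS[G]\|\le C\sqrt s\,\|G\|.\label{cross}
\end{gather}
For \eqref{cross}, apply the Cauchy--Schwarz inequality to $\int e_{-x}^TGe_y\,\hat u(x)\cdot\overline{\hat u(y)}\,\mathrm d\mu$. Lipschitz constants of functions of $H$ will refer to the standard Gaussian vector that generates $H$. By \eqref{var}, $H$ itself is $C\sqrt s$-Lipschitz for the norm $\|\cdot\|_2$.

We measure the effect of a matrix $A$ on the cell $J_i$ by
\[
Z_i(A)=\int_{\{x\in J_i\}}Q_i^{-1/2}P_xQ_i^{-1/2}\hat A(y)\,\mathrm d\mu,\qquad[A]=\max_i\|Z_i(A)\|_2,
\]
inverses being taken on the range of $Q_i$. Let $Q_K$ be the sum of the $Q_i$ over the cells charged by $\mu_K$. Since $\cS[A]=\sum_iQ_i^{1/2}Z_i(A)Q_i^{1/2}$, \eqref{Q} yields
\begin{equation}\label{semi}
\pm\cS_K[A]\le[A]_KQ_K,\qquad[A]_K\le C\min\big(\|A\|,\ \sqrt{s_K}\|A\|_2,\ s_K\Tr|A|\big).
\end{equation}
In the same way $\|Z_i(A)\|_2\le C\sqrt{s_i}\|A\|_2$.

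Let $\Phi$ be a matrix valued function which is $C$-Lipschitz for $\|\cdot\|_2$, and let $K,K'$ be submodels. For fixed $\epsilon>0$ we eventually have
\begin{equation}\label{conc}
\Pb\big([\Phi(K)-\E\Phi(K)]_{K'}>\epsilon\big)\le e^{-c/(s\,s_K)}.
\end{equation}
Indeed, the $i$-th term of the maximum has mean at most $C\sqrt{s_K}$ and Lipschitz constant at most $C\sqrt{s_is_K}$. Gaussian concentration and \eqref{A} give \eqref{conc}.

\bigskip

2. \textbf{Facts about Gaussian matrices and measures.}

\medskip

Let $Y=A_0+\sum_ag_aA_a$ be a $d\times d$ matrix with independent standard Gaussian $g_a$. Let $Y_{\rm free}$ be obtained by replacing the $g_a$ by free semicircular variables, and let $\mathsf E$ be the matrix valued expectation. Let $v^2$ be the norm of the covariance matrix of the entries of $Y$, and $\varsigma^2=\|\sum A_a^2\|$. Parts (a) and (b) below are from Section 2 of \cite{BBH}. For (c) see \cite{Le,HT}.

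\medskip

\textbf{Proposition A.} \textit{(a) For $z\notin\R$, $\|\E(z-Y)^{-1}-\mathsf E(z-Y_{\rm free})^{-1}\|\le Cv^2\varsigma^2|\operatorname{Im}z|^{-5}$.}

\textit{(b) With probability at least $1-e^{-u^2}$,}
\[
\lm(Y)\le\max\operatorname{sp}(Y_{\rm free})+C\big((v\varsigma)^{1/2}(\log d)^{3/4}+vu\big).
\]

\textit{(c) For every $G>0$, $Y_{\rm free}\le A_0+G^{-1}+\sum A_aGA_a$. The matrix $G=\mathsf E(z-Y_{\rm free})^{-1}$ solves $A_0+G^{-1}+\sum A_aGA_a=z$. For real $z$ above the spectrum, it is the least positive solution.}

\medskip

\textbf{Proposition B.} (\cite{LHY}) \textit{Let $Y$ be symmetric, with independent centered Gaussian entries of variances $s_{ij}$, and let $(s_k^*)$ be the decreasing rearrangement of $(\max_js_{ij})_i$. Then $\E\|Y\|\le C\max_i(\sum_js_{ij})^{1/2}+C\max_k(s_k^*\log k)^{1/2}$.}

\medskip

\textbf{Proposition C.} (\cite{Ha}) \textit{If a probability measure $\nu$ has an even log-concave density with respect to a centered Gaussian measure $\gamma$, then $\int\varphi\,\mathrm d\nu\le\int\varphi\,\mathrm d\gamma$ for every convex $\varphi$.}

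\medskip

We record two consequences. Suppose that the vectors $e_x$ of a submodel $K$ lie in a subspace of dimension $d$, and let $G>0$. Then, with probability at least $1-e^{-u^2}$,
\begin{equation}\label{free}
K\le G^{-1}+\cS_K[G]+C\big(s_K^{1/4}(\log d)^{3/4}+s_K^{1/2}(u+\|G\|)\big).
\end{equation}
To see this, apply parts (b) and (c) and \eqref{cross} on the subspace, with the compression $G_0$ of $G$ and with $A_0=-G_0^{-1}-\E[KG_0K]$. Then use $G_0^{-1}\oplus0\le G^{-1}$.

Secondly, the first two conditions in \eqref{A} imply
\begin{equation}\label{crude}
\E\|H\|\le C .
\end{equation}
A block model is a sum of boundedly many matrices with independent entries, so Proposition B applies. In the stationary model, let $\mathsf D=\operatorname{diag}(j/n)$ and expand around the nearest point $x_0$ of $n^{-1}\mathbb Z$:
\begin{equation}\label{taylor}
e_x=\sum_{a\ge0}\frac{(2\pi\mathrm in(x-x_0))^a}{a!}\,\mathsf D^ae_{x_0}.
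\end{equation}
The vectors $e_{x_0}$ are orthonormal and $\|\mathsf D\|\le1$. Hence
\[
\|H\|\le\sum_{a,a'\ge0}\frac{C^{a+a'}}{a!\,a'!}\|Y^{a,a'}\|,
\]
where each entry of $Y^{a,a'}$ is the $W$-integral, over a product of two arcs, of a function bounded by one. Entries belonging to different unordered pairs of cells are independent, with variances $O(s_{ij})$. Proposition B, applied to the symmetric dilations of boundedly many pieces, gives $\E\|Y^{a,a'}\|\le C$.

\bigskip

3. \textbf{Facts about the Dyson equation.}

\medskip

Call $G>0$ a \emph{supersolution} at level $\lambda$ if $G^{-1}+\cS[G]\le\lambda$. The iterates of $G\mapsto(\lambda-\cS[G])^{-1}$ started at $0$ increase and stay below every supersolution. So $M_\lambda$ exists for $\lambda>\Lambda^0$ and is the least supersolution. It is therefore decreasing and convex in $\lambda$, and
\begin{equation}\label{Mb}
M_{\lambda+u}^{-1}\ge M_\lambda^{-1}+u\quad(u\ge0),\qquad\lambda-\Lambda^0\le M_\lambda^{-1}\le\lambda .
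\end{equation}
From now on $\delta>0$ is fixed and $\Lambda^0+\delta\le\lambda\le C$. Then $M=M_\lambda$ satisfies $c\le M\le C$ and is Lipschitz in $\lambda$. To a matrix $\psi$ we always associate $\kappa=M^{-1/2}\psi M^{-1/2}$. Thus $\cE_\lambda(\psi)=\Tr h(\kappa)$, with $h(x)=x-\log(1+x)$.

\begin{lemma}\label{stab}
Assume only the first condition in \eqref{A}.

(a) For every submodel and every $\psi$, $|S_K(\psi,\psi)|\le(1-c)\|\kappa\|_2^2$.

(b) For $\psi\ge0$, $\cE_{\lambda+\delta}(\psi)\ge(1+c)\cE_\lambda(\psi)$. Also $I_{\lambda+\delta}(U)\ge(1+c)I_\lambda(U)$.

(c) $I_\lambda(U)\ge c/s_U$.
\end{lemma}

\textbf{Proof.} (a) Let $\Delta=M_{\lambda-\delta/2}-M$. Then
\[
\cS[\Delta]+\delta/2=M^{-1}-(M+\Delta)^{-1}\le M^{-1}\Delta M^{-1}.
\]
So the self-adjoint order preserving map $\kappa\mapsto M^{1/2}\cS_K[M^{1/2}\kappa M^{1/2}]M^{1/2}$ sends $\kappa_0=M^{-1/2}\Delta M^{-1/2}>0$ below $(1-c)\kappa_0$. Its spectral radius is at most $1-c$.

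(b) We have $\cE_\lambda(\psi)=\Tr h(\psi^{1/2}M^{-1}\psi^{1/2})$. By \eqref{Mb}, $M_{\lambda+\delta}^{-1}\ge(1+c)M^{-1}$. On $[0,\infty)$ the function $h$ is increasing and $h((1+c)x)\ge(1+c)h(x)$. This gives the first claim, and then $\cF_{\lambda+\delta,U}\ge(1+c)\cF_{\lambda,U}$ on $\{\psi\ge0\}$.

(c) Split $\kappa\ge0$ according to whether its eigenvalues are below or above a small constant. The second part has trace at most $C\cE$, where $\cE=\cE_\lambda(\psi)$. By (a) and \eqref{semi},
\[
S_U(\psi,\psi)\le2(1-c)\cE+Cs_U^{1/2}\cE^{3/2}+Cs_U\cE^2 .
\]
On each ray, take the point where $s_U\cE$ equals a small constant. $\square$

\medskip

For a submodel $K$ put
\[
D_\lambda^K=M_\lambda^{-1}+\cS_K[M_\lambda]=\lambda-(\cS-\cS_K)[M_\lambda].
\]
This is the threshold that $K$ must cross to create an eigenvalue above $\lambda$, once the rest of $H$ has been averaged. It increases with $\mu_K$, and $D^K_{\lambda+u}\ge D^K_\lambda+u$. The least positive solution $G$ of $G^{-1}+\cS_K[G]=D^K_\lambda$ is $M$. Indeed $G\le M$, which makes $G$ a supersolution at level $\lambda$.

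Given a small fixed $\epsilon<\delta/4$, let $\mathsf L$ be a smooth function equal to $\log|x|$ for $|x|\ge\epsilon$, and let $\mathsf R=\mathsf L'$. The matrix function $\mathsf R$ is Lipschitz for $\|\cdot\|_2$.

\begin{lemma}\label{global}
The following hold in operator norm.

(a) If $D=D^K_\lambda$, then $\E\mathsf R(D-K)=M+o(1)$ and $\E[\mathsf R(D-K)(D-K)]=1+o(1)$.

(b) If $\|D\|\le C$ and $\E\lm(K-D)\le-\delta$, then $G=\E\mathsf R(D-K)$ is positive definite and $G^{-1}+\cS_K[G]=D+o(1)$.
\end{lemma}

\textbf{Proof.} (a) Proposition A(c) with $G=M_{\lambda-\delta/2}$ gives $D-K_{\rm free}\ge\delta/2-o(1)$. Thus $G(u)=\mathsf E(D+u-K_{\rm free})^{-1}$ is Lipschitz near $0$. By \eqref{cross} and the minimality of the solutions, $G(u)\le M\le G(-u)$ for some $u=o(1)$. So $G(0)=M+o(1)$. The functions $\mathsf R(x)$ and $x\mathsf R(x)-1$ are uniform limits of linear combinations of the functions $(x+z)^{-1}$, $z\notin\R$. Now apply Proposition A(a).

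(b) By concentration and \eqref{crude}, $\delta/2\le D-K\le C$ with probability tending to one. Hence $G\ge c$ and $\E(D+\mathrm i\eta-K)^{-1}=G+O(\eta)+o(1)$ for fixed $\eta>0$. Proposition A(a), (c) and \eqref{cross} give $(D-\cS_K[G])G=1+O(\eta)+o(1)$. Let $\eta\to0$. $\square$

\bigskip

4. \textbf{Facts about stationary and independent entries.}

\medskip

In this paragraph the model is that of Theorem \ref{main} or Theorem \ref{indep}, and \eqref{A} is not assumed. For every $\psi\ge0$ there is a real vector $m$ with
\begin{equation}\label{pure}
|\hat m|^2=\hat\psi,\qquad|m|^2=\Tr\psi .
\end{equation}
In the stationary case this is the Fej\'er--Riesz theorem. For independent entries take $m_i=\psi_{ii}^{1/2}$. It follows that $\langle m,D^K_\lambda m\rangle=\Tr(D^K_\lambda\psi)$.

Let $P_{(i)}$ denote $P_{i/n}$, respectively $e_ie_i^T$. Then $\hat P_{(i)}\ge c$ on $J_i$. The matrix $\psi=P_{(i)}+P_{(j)}$ satisfies $S_U(\psi,\psi)\ge c\,\mu(U\cap(J_i\times J_j))$ and $\cE_\lambda(r\psi)\le2\lambda r$. Therefore
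\begin{equation}\label{Iup}
I_\lambda(U)\le C\lambda^2/s_U .
\end{equation}
Together with \eqref{pure} and \eqref{var}, the same choice shows that $\sup_{|v|=1}\operatorname{Var}\langle v,Hv\rangle\asymp s$.

By \eqref{Mb} and the Dyson equation, $\cS[1]\le(\Lambda^0)^2$. Pair this inequality with $P_{(i)}$, and apply \eqref{Iup} to the sets $(J_i\times J_j)\cup(J_j\times J_i)$. We get, with universal constants,
\begin{equation}\label{apriori}
\max_i\sum_js_{ij}\le C(\Lambda^0)^2\le C\Lambda^2,\qquad\sum_{i\le j}e^{-C\Lambda^2/s_{ij}}\le1 .
\end{equation}
Here $\Lambda$ is finite. Indeed, for large $\lambda$, Lemma \ref{stab}(c) applied to $H/\lambda$ gives $e^{-I_\lambda(U)}\le C\mu(U)/\lambda^2$. Note also that $N$ is nonincreasing, by Lemma \ref{stab}(b).

\subsection{Large deviations for local submodels}

Let $w\to\infty$. A submodel $K$ is \emph{local at scale $w$} if $s_K\le C/w$ and $\mu_K$ charges at most $Cw$ cells. Then $\Tr Q_K$ and the mass of $\mu_K$ are $O(w)$. An event is \emph{negligible} if, for every $L$, its probability is eventually below $e^{-Lw}$. For local $K$ the event in \eqref{conc} is negligible. In this subsection $S$, $\cS$, $Z_i$, $[\,\cdot\,]$ and $s_{ij}$ refer to $K$, and $D=D_\lambda^K$.

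\begin{lemma}\label{typical}
Let $K$ be local at scale $w$.

(a) The variable $\Tr\mathsf L(D-K)$ is $C$-Lipschitz. Outside a negligible event it equals $-\log\det M+\frac12S(M,M)+o(w)$.

(b) Let $\phi$ be Gaussian with mean $m$ and covariance $G$. Assume that $\|G\|\le C\sqrt w$ and $G\le C+\psi$, where $\psi\ge0$ and $\Tr\psi+|m|^2\le Cw$. Let $t=\phi\phi^T$. Then, in probability, $[t-\E t]\to0$ and $S(t,t)=S(\E t,\E t)+o(w)$.
\end{lemma}

\textbf{Proof.} (a) The Lipschitz bound is the first inequality of \eqref{var}, applied to $G=\mathsf R(D-K)$. It remains to find the mean. For $0<u\le1$ put $D_u=M^{-1}+u\cS[M]$ and $R_u=\mathsf R(D_u-\sqrt uK)$. Then
\begin{equation}\label{interp}
\frac{\mathrm d}{\mathrm du}\E\Tr\mathsf L(D_u-\sqrt uK)=\E\Tr(R_u\cS[M])-\frac{\E\Tr(R_uK)}{2\sqrt u}.
\end{equation}
Lemma \ref{global}(a), applied to $\sqrt uK$, shows that the first term is $S(M,M)+o(w)$ and that $\E[R_uK]=\sqrt uM\cS[M]+o(1)$.

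To take the trace of the last relation, fix $\eta>0$. Choose a projection $\Pi$ of rank $O_\eta(w)$ with $|e_x-\Pi e_x|\le\eta$ on the charged cells; in the stationary model use \eqref{taylor}. The trace against $\Pi$ has error $o(w)$. Since $\E K=0$, \eqref{pol} gives
\[
|\E\Tr(R_uK(1-\Pi))|\le\E\,\|R_u-\mathsf R(D_u)\|_2\,\|K(1-\Pi)\|_2\le C\eta\sqrt u\,w .
\]
Also $|\Tr(M\cS[M](1-\Pi))|\le C\eta w$. So \eqref{interp} equals $\frac12S(M,M)+o(w)$. The same estimate with $\Pi=0$ bounds \eqref{interp} by $Cw$ uniformly in $u$, and we may integrate.

(b) Put $q_{jk}=\Tr(Q_jGQ_kG)$. For $y\in J_j$ and $y'\in J_k$,
\[
|\operatorname{Cov}(\hat t(y),\hat t(y'))|\le2q_{jk}+4\big(q_{jk}\langle m,Q_jm\rangle\langle m,Q_km\rangle\big)^{1/2}.
\]
Moreover $\sum_{j,k}s_{ij}s_{ik}q_{jk}\le Cw^{-1/2}$ and $\sum_js_{ij}\langle m,Q_jm\rangle\le C$. Hence $\E\|Z_i(t-\E t)\|_2^2\le Cw^{-1/4}$. Moments of Gaussian polynomials of bounded degree are equivalent, and only $O(w)$ cells are involved, so $[t-\E t]\to0$. The last claim follows from \eqref{semi}, because $\E\Tr(Q_Kt)=O(w)$. $\square$

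\begin{lemma}\label{net}
In a block model, let $s_K\le C/w$ and let $K$ live on a set $V$ of at most $w^C$ cells. For fixed $\epsilon>0$, the unit sphere of $\bigoplus_{j\in V}\cH_j$ is a union of $e^{o(w)}$ classes, within each of which $w[uu^T-vv^T]\le\epsilon$.
\end{lemma}

\textbf{Proof.} We use Maurey's sampling argument. With $z_j=v_j/|v_j|$ we have $Z_i(vv^T)=\sum_j|v_j|^2Z_i(z_jz_j^T)$ and $w\|Z_i(z_jz_j^T)\|_2\le C$. Draw $k=\lceil\log^2w\rceil$ independent indices with law $(|v_j|^2)$. By Hoeffding's inequality, some sample average approximates $wZ_i(vv^T)$ within $\epsilon/4$ for all $i$. Round the sampled $z_j$ to finite nets of the unit spheres of the $\cH_j$. There are $w^{O(k)}$ possible results. $\square$

\begin{proposition}\label{ldup}
In a block model, if $K=H_U$ is local at scale $w$, then
\[
\Pb(K\not\le D)\le\exp\big(-\min(I_\lambda(U),2w)+o(w)\big).
\]
\end{proposition}

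\textbf{Proof.} We work on the sum of the charged blocks, which has dimension $O(w)$. Write $\cF=\cF_{\lambda,U}$ and $\xi=\lm(K-D)$, and fix a small $\epsilon$. By \eqref{free} with $G=M_{\lambda-\delta/2}$, $\Pb(\xi>-\epsilon)\to0$. As $\xi$ is $Cw^{-1/2}$-Lipschitz, the Gaussian isoperimetric inequality gives $\Pb(\xi>-2\epsilon)\ge2\Pb(\xi>-\epsilon)$. So it suffices to bound $\Pb(-2\epsilon<\xi\le-\epsilon)$.

On this event let $G_K=(D-K)^{-1}=\mathsf R(D-K)$. By Lemma \ref{global}(a) and concentration, outside a negligible event we have $[G_K-M]=o(1)$, $\Tr(G_K-M)=o(w)$ and the conclusion of Lemma \ref{typical}(a). By Lemma \ref{net} it is enough to consider the event $\mathcal A$ that, in addition, a top eigenvector $u$ of $K-D$ lies in the class of a fixed $v$. Write $\Pb(\mathcal A)=e^{-p}$. We shall show that $p\le2w$ implies $I_\lambda(U)\le p+O(\epsilon w)$, with an implied constant independent of $\epsilon$.

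Let $L$ be a large constant, independent of $\epsilon$. For $0\le r\le Lw$ consider the convex set
\[
\mathcal G_r=\{G\ge0:\ [G-M-rvv^T]\le2L\epsilon,\ \ |\Tr(G-M)-r|\le\epsilon w\}.
\]
By \eqref{semi}, on $\mathcal G_r$,
\begin{equation}\label{flat}
S(G-M,G-M)=r^2S(vv^T,vv^T)+O(\epsilon w).
\end{equation}
On $\mathcal A$, substitute $\phi=\sqrt r\,u+\chi$ with $\chi\sim N(0,G_K)$. Since $|(D-K)u|\le2\epsilon$, Lemma \ref{typical} gives
\[
\int_{\phi\phi^T\in\mathcal G_r}e^{-\langle\phi,(D-K)\phi\rangle/2}\,\mathrm d\phi\ \ge\ \det(2\pi M)^{1/2}\,e^{-S(M,M)/4-O(\epsilon w)} .
\]
With $t=\phi\phi^T$ and $\gamma=N(0,M)$, the expectation of the left side is exactly
\[
\det(2\pi M)^{1/2}\,e^{-S(M,M)/4}\int_{t\in\mathcal G_r}e^{S(t-M,t-M)/4}\,\mathrm d\gamma .
\]
Let $M+\psi_r=\E_\gamma[t\mid t\in\mathcal G_r]$, which belongs to $\mathcal G_r$. The relative entropy of the conditioned law is $-\log\gamma(t\in\mathcal G_r)$. It is at least $\frac12\cE_\lambda(\psi_r)$, because Gaussian laws maximize entropy for given second moments. Markov's inequality and \eqref{flat} now give $\cF(\psi_r)\le p+O(\epsilon w)$.

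Join $0,\psi_0,\psi_{\epsilon w},\psi_{2\epsilon w},\dots,\psi_{Lw}$ by segments. By \eqref{flat} and the convexity of $\cE_\lambda$, we have $\cF\le p+O(\epsilon w)$ on this path. Replace $\kappa$ by its positive part along the path. This does not increase $\cF$, since
\[
\cF(\psi_+-\psi_-)=\cF(\psi_+)+\cF(-\psi_-)+\tfrac12S(\psi_+,\psi_-),
\]
and $\cF(-\psi_-)\ge0$ by Lemma \ref{stab}(a) and $h(-x)\ge x^2/2$.

Consider the radial derivative
\[
\partial\cF(\psi)=\frac{\mathrm d}{\mathrm dr}\cF(r\psi)\Big|_{r=1}=\tfrac12\Tr\frac{\kappa^2}{1+\kappa}-\tfrac12S(\psi,\psi).
\]
It is positive for small nonzero $\psi\ge0$, by Lemma \ref{stab}(a). If it were nonnegative at the end of the path, we would have there
\[
\cF\ge\tfrac12\Tr\Big(h(\kappa)-\frac{\kappa^2}{2(1+\kappa)}\Big)\ge(cL-C)w,
\]
which is impossible for $L$ large and then $\epsilon$ small. So $\partial\cF(\psi)=0$ at a nonzero point $\psi$ of the path. The function $r^{-1}\frac{\mathrm d}{\mathrm dr}\cF(r\psi)$ is decreasing, so this point maximizes $\cF$ on its ray. Thus $I_\lambda(U)\le p+O(\epsilon w)$. $\square$

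\medskip

For the opposite bound we shift the mean of $K$. For a fixed vector $\phi$ let $\Sigma_K(\phi)=\frac12\E[\langle\phi,K\phi\rangle K]$. By the Cameron--Martin formula, the law of $Y=K+\Sigma_K(\phi)$ has, with respect to that of $K$, the density
\begin{equation}\label{CM}
\exp\big(\tfrac12\langle\phi,Y\phi\rangle-\tfrac14S_K(t,t)\big),\qquad t=\phi\phi^T .
\end{equation}

\begin{proposition}\label{ldlow}
In the model of Theorem \ref{main} or \ref{indep}, let $K=H_U$ be local at scale $w$. Let $\psi\ge0$ satisfy $\Tr\psi\le Cw$, $\cF_{\lambda,U}(\psi)\le-w$ and $\cF_{\lambda,U}(r\psi)\le p$ for $0\le r\le1$. Then, for every fixed $\epsilon>0$, $\Pb(K\not\le D-2\epsilon)\ge e^{-p-o(w)}$.
\end{proposition}

\textbf{Proof.} Write $\psi=\psi'+\psi''$, where $\psi''$ corresponds to the eigenvalues of $\kappa$ above $\sqrt w$. There are $O(\sqrt w)$ of them, so they contribute $o(w)$ to $\log\det(1+r\kappa)$. Let $m$ be given by \eqref{pure} for $\psi''$.

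Let the parameter $\alpha=(\lambda',r)$ move from $(C_0,0)$ to $(\lambda,0)$ and then to $(\lambda,1)$, where $C_0$ is a large constant. Take standard Gaussian vectors $\zeta,\zeta'$, independent of each other and of $K$, and put
\begin{gather*}
\chi=M_{\lambda'}^{1/2}\zeta+(r\psi')^{1/2}\zeta',\qquad\phi=\chi+\sqrt r\,m,\\
Y_\alpha=K+\Sigma_K(\phi),\qquad\xi_\alpha=\lm(Y_\alpha-D^K_{\lambda'}).
\end{gather*}
By \eqref{pol},
\[
\|\Sigma_K(\phi)-\Sigma_K(\tilde\phi)\|\le Cw^{-1}|Q_K^{1/2}(\phi-\tilde\phi)|\,|Q_K^{1/2}(\phi+\tilde\phi)| .
\]
We can therefore fix $C_0$ and a grid of boundedly many values of $\alpha$ with the following property. With probability tending to one, $\xi_\alpha$ starts below $-2\epsilon$ and changes by less than $\epsilon$ at each step.

Fix a grid point. In the next display $M$, $D$ and $\cF$ are taken at level $\lambda'$, and $G=M+r\psi'$. On an event $\Omega_\alpha$ of probability tending to one,
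\begin{align*}
S(t,t)&=S(M+r\psi,M+r\psi)+o(w),\\
\langle\phi,D\phi\rangle-\langle\chi,G^{-1}\chi\rangle&=S(M,M+r\psi)+r\Tr(M^{-1}\psi)+o(w),\\
\Tr\mathsf L(D-Y_\alpha)&=-\log\det M+\tfrac12S(M,M)+o(w).
\end{align*}
The first line is Lemma \ref{typical}(b) with \eqref{pure}. In the second, the main term is the mean, and the variance is $O(w^{3/2})$. The third follows from Lemma \ref{typical}(a), since the shift moves the underlying Gaussian vector by $(S(t,t)/2)^{1/2}=O(\sqrt w)$.

Multiply \eqref{CM} by the density of $\chi$, insert these three relations and integrate over $\phi$. For every set $\mathcal A$ of matrices $Y$ with $Y\le D^K_{\lambda'}-\epsilon$, we obtain
\[
\Pb(\Omega_\alpha,\ Y_\alpha\in\mathcal A)\le e^{\cF(r\psi)+o(w)}\,\Pb(K\in\mathcal A).
\]
At the last grid point this shows that $\xi_\alpha>-\epsilon$ with probability tending to one. So for some grid point, $-2\epsilon<\xi_\alpha\le-\epsilon$ with probability at least $c$. The same inequality then gives $\Pb(K\not\le D^K_{\lambda'}-2\epsilon)\ge e^{-p-o(w)}$. Finally, $D^K_{\lambda'}\ge D^K_\lambda$. $\square$

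\subsection{The upper bound for block models}

\begin{proposition}\label{upper}
For block models satisfying \eqref{A} and $\Lambda\le C$, we have $\E\lm(H)\le\Lambda+o(1)$.
\end{proposition}

The proof has five steps. We separate the blocks of relatively large variance, which form a graph of small degree. We show that they can create outliers only near isolated groups of cells, and treat these groups by Proposition \ref{ldup}. Then we add the remaining blocks. Fix $\delta>0$ and let $\lambda=\Lambda+2\delta$.

\bigskip

\textbf{Step 1. We attach a scale to each cell.}

Discard the cells with $s_i=0$. With $C$ from \eqref{A}, let $\pi^0_i=e^{-2C/s_i}$ and $\pi=\sum_{k\ge0}(2C)^{-k}\mathbf s^k\pi^0$, where $\mathbf s=(s_{ij})$. Put $w_i=-\log\pi_i$. Since $\pi\ge\pi^0$ and $\pi\ge\mathbf s\pi/2C$,
\begin{equation}\label{scales}
\sum_ie^{-w_i}\to0,\qquad s_{ij}\le2C/w_i,\qquad s_{ij}\le2Ce^{-|w_i-w_j|}.
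\end{equation}
Call the pair $(i,j)$ \emph{heavy} if $s_{ij}\ge\max(w_i,w_j)^{-10}$, and \emph{light} otherwise. Accordingly $H=H^h+H^l$, and we write $D^h_\lambda$ for $D^{H^h}_\lambda$. Neighbors and distances refer to the graph of heavy pairs. Let $V_i$ be the ball of center $i$ and radius $\varrho$, a constant chosen in Step 4. By \eqref{A} and \eqref{scales}, $V_i$ has at most $w_i^{O(\varrho)}$ cells, and $w_j\sim w_i$ on $V_i$.

\bigskip

\textbf{Step 2. We confine the outliers of $H^h$ to a sparse set.}

Let $K$ be $H^h$ without its diagonal blocks, and let $D=D^K_\lambda$. Choose a smooth convex function $\theta$ which vanishes on $(-\infty,\delta]$ and equals $u-2\delta$ for $u\ge3\delta$. For $\phi\in\cH$ and $t=\phi\phi^T$ put
\[
\Theta_j=\Tr\theta\big(\cS_K[t-M]_{jj}\big),\qquad\Upsilon(\phi)=\tfrac12\sum_j|\phi_j|^2\Theta_j,
\]
and define a probability measure by
\[
\nu(\mathrm d\phi)\ \propto\ \exp\big(-\tfrac12\langle\phi,(D+2\delta)\phi\rangle+\tfrac14S_K(t,t)-\Upsilon(\phi)\big)\,\mathrm d\phi .
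\]
By the choice of $\theta$,
\begin{equation}\label{dom}
D_{jj}+2\delta+\Theta_j-\cS_K[t]_{jj}\ge M_{jj}^{-1}.
\end{equation}
In particular the exponent is at most $-\frac12\langle\phi,M^{-1}\phi\rangle$, so $\nu$ is well defined and has all moments.

Take $\phi$ with law $\nu$, independent of $K$, and let $Y=K+\Sigma_K(\phi)$. By \eqref{CM}, the conditional density of $\phi$ given $Y$ is proportional to $e^{-\mathcal V}$, where
\[
\mathcal V(\phi)=\tfrac12\langle\phi,(D+2\delta-Y)\phi\rangle+\Upsilon(\phi).
\]
Integration by parts gives $\E[\nabla^2\mathcal V\mid Y]=\E[\nabla\mathcal V\,\nabla\mathcal V^T\mid Y]\ge0$. That is,
\[
K+\Sigma_K(\phi)\le D+2\delta+\E[\nabla^2\Upsilon\mid Y].
\]
The diagonal blocks of $\Sigma_K(\phi)$ vanish, and its block $(j,k)$ is bilinear in $\phi_j,\phi_k$. The measure $\nu$ is invariant under the change of sign of any $\phi_j$, so $\E\Sigma_K(\phi)=0$. Conditioning on $K$, we obtain
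\begin{equation}\label{plant}
K\le D+2\delta+\E\big[\,\E[\nabla^2\Upsilon\mid Y]\mid K\big].
\end{equation}

We next bound the Hessian. Let $\tau_j=\sum_ks_{jk}|\phi_k|^2$, the sum being over the neighbors of $j$. Call $j$ \emph{active} if $\cS_K[t-M]_{jj}\not\le\delta$. If $j$ is not active, $\Theta_j$ vanishes together with its first two derivatives. In general, with $p_j=\sum_ks_{jk}|v_k|^2$ (again over the neighbors),
\[
\Theta_j\le C\tau_j,\qquad|\partial_v\Theta_j|\le C(\tau_jp_j)^{1/2},\qquad|\partial_v^2\Theta_j|\le C(1+\tau_j)p_j .
\]
Hence $\partial_v^2\Upsilon\le C\sum_{j\text{ active}}(1+\tau_j)(|v_j|^2+|\phi_j|^2p_j)\le\sum_k\beta_k|v_k|^2$. Here $\beta_k=0$ unless a cell within distance one of $k$ is active, in which case $\beta_k=C\max_{\operatorname{dist}(j,k)\le1}(1+\tau_j)^2$. By \eqref{plant},
\begin{equation}\label{conf}
K\le D+2\delta+\operatorname{diag}(\bar\beta),\qquad\bar\beta=\E\big[\,\E[\beta\mid Y]\mid K\big].
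\end{equation}

It remains to show that $\bar\beta$ is sparse. The left side of \eqref{dom} does not depend on $\phi_j$, and every $\Theta_k$ is even and convex in $\phi_j$. So, given the other blocks, $\phi_j$ has an even log-concave density with respect to $N(0,M_{jj})$. Applying Proposition C to one block after another gives
\[
\E_\nu\exp\sum_j\langle\phi_j,A_j\phi_j\rangle\le\prod_j\det(1-2M_{jj}A_j)^{-1/2}\qquad(0\le A_j<\tfrac12M_{jj}^{-1}).
\]
Thus the Gaussian Chernoff bounds hold for such sums. Since $s_{jk}\le C/w_j$, we get $\nu(\tau_j\ge u)\le e^{-cuw_j}$ for $u\ge C$. If $j$ is active, then either $\tau_j\ge C$, or $\langle z,\cS_K[t-M]_{jj}z\rangle\ge\delta/2$ for some $z$ in a fixed finite net. So cells $j_1,\dots,j_k$ with disjoint sets of neighbors are all active with probability at most $\exp(-c\sum_lw_{j_l})$.

Let $\Phi_i(\beta)$ be the sum, over the spheres of center $i$ and radius at most $\varrho$, of the maximum of $\beta$ on the sphere. Cells in spheres whose radii differ by at least three have disjoint sets of neighbors. The preceding bounds and a union bound therefore give $\E(\Phi_i(\beta)-C_1)_+\le e^{-w_i}$ eventually, with $C_1$ independent of $\varrho$. As $\Phi_i$ is convex, Jensen's inequality gives the same bound for $\bar\beta$.

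Call $j$ \emph{bad} if $\bar\beta_j>\delta$ or $\|H^h_{jj}\|>\delta$. The latter events are independent, with probabilities at most $e^{-cw_j}$. By \eqref{scales}, there is an integer $C_2$ independent of $\varrho$ such that, with probability tending to one, for every $i$ at most $C_2$ spheres of $V_i$ contain a bad cell. By \eqref{conf},
\begin{equation}\label{good}
H^h\le D^h_\lambda+4\delta\quad\text{on the vectors that vanish on the bad cells.}
\end{equation}

\bigskip

\textbf{Step 3. We control all the balls.}

Let $V=V_i$ and $w=w_i$, and let $H_V$ consist of the heavy blocks with both cells in $V$. Apply Lemma \ref{net} to $H_V$, with $\epsilon$ small compared to $\delta^2$. Given a class and a vector $v$ in it, let $\mathcal C=\{j:w\|Z_j(vv^T)\|_2\ge\epsilon\}$, where $Z_j$ refers to $H_V$. Since $\sum_j\|Z_j(vv^T)\|_2\le C$, this set has $O(w)$ cells. So the part $K=H_U$ of $H_V$ with both cells in $\mathcal C$ is local. For every $u$ in the class,
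\begin{equation}\label{smallvar}
\operatorname{Var}\langle u,(H_V-K)u\rangle\le4\sum_{j\notin\mathcal C}\langle u_j,Z_j(uu^T)u_j\rangle\le8\epsilon/w .
\end{equation}

Condition on $K$ and suppose that $K\le D^K_\lambda$. Then $G=(D^K_{\lambda+\delta}-K)^{-1}$ is bounded by $1/\delta$. By Lemma \ref{global}(a) and \eqref{conc}, outside a negligible event $\cS_{H_V-K}[G-M_{\lambda+\delta}]=o(1)$. Now \eqref{free}, applied to $H_V-K$, shows that $H_V\le D^h_{\lambda+\delta}+o(1)$ with conditional probability at least $1/2$. By \eqref{smallvar} and Gaussian concentration, the supremum of $\langle u,(H_V-D^h_{\lambda+\delta})u\rangle$ over the class exceeds $\delta$ with conditional probability at most $e^{-2w}$. With Proposition \ref{ldup} we obtain
\[
\Pb\big(H_{V_i}\not\le D^h_{\lambda+\delta}+\delta\big)\le e^{-w_i}+\sum_Ue^{-I_\lambda(U)+o(w_i)},
\]
where $U$ runs over $e^{o(w_i)}$ sets, one for each class.

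By Lemma \ref{stab}, $I_\lambda(U)\ge I_{\lambda-\delta}(U)+cw_i$. Consider all the sets $U$ that arise from cells with $w\le w_i<2w$. Each of them meets at most $e^{o(w)}$ others, so they can be divided into $e^{o(w)}$ families of disjoint sets. Since $N(\lambda-\delta)\le1$, their total contribution is at most $e^{-cw+o(w)}$. Sum over dyadic $w$ and use \eqref{scales}. With probability tending to one,
\begin{equation}\label{balls}
H_{V_i}\le D^h_{\lambda+\delta}+\delta\quad\text{for all }i.
\end{equation}

\bigskip

\textbf{Step 4. We combine the two estimates.}

Let $L$ be a large integer and $\varrho=(C_2+1)(2L+3)$. Around a bad cell $i$ there are $2L+2$ consecutive spheres of $V_i$ without bad cells. So each connected component of the $L$-neighborhood of the bad set lies in some $V_i$.

Let $\vartheta_j=\frac\pi2\min(1,d_j/L)$, where $d_j$ is the distance from $j$ to the bad set. Regard $\cos\vartheta$ and $\sin\vartheta$ as diagonal matrices. Then
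\[
H^h-\cos\vartheta\,H^h\cos\vartheta-\sin\vartheta\,H^h\sin\vartheta
\]
equals $1-\cos(\pi/2L)$ times the part of $H^h$ joining cells with different values of $\vartheta$. By \eqref{crude}, for a suitable $L$ its norm is at most $\delta$ with probability tending to one. Apply \eqref{balls} to the cosine term and \eqref{good} to the sine term. With $\lambda'=\lambda+7\delta$ we get $H^h\le D^h_{\lambda'}-\delta$.

Let $G=(D^h_{\lambda'}-H^h)^{-1}$. Lemma \ref{global}(a) and \eqref{conc} give $\cS_{H^l}[G-M_{\lambda'}]=o(1)$. Thus, with probability tending to one,
\begin{equation}\label{heavy}
H^h+G^{-1}+\cS_{H^l}[G]\le\lambda'+o(1).
\end{equation}

\bigskip

\textbf{Step 5. We add the light blocks, one scale at a time.}

Write $H^l=\sum_aY_a$, where $Y_a$ contains the light pairs with $2^{a-1}<\max(w_i,w_j)\le2^a$. Let $\cS_a$ be its map, and put $\eta=2^{-a}$. The matrix $Y_a$ lives on the cells with $w_j\le2^a$, of which there are at most $e^{1/\eta}$, and $s_{Y_a}\le C\eta^{10}$.

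We claim that, for every fixed $G>0$, with probability at least $1-e^{-1/\eta}$ there is $G'>0$, depending only on $G$ and $Y_a$, such that
\begin{equation}\label{light}
Y_a+G'^{-1}+\sum_{a'<a}\cS_{a'}[G']\le G^{-1}+\sum_{a'\le a}\cS_{a'}[G]+C\eta .
\end{equation}
Replacing $G$ by $(G^{-1}+\eta)^{-1}$, we may assume $\|G\|\le1/\eta$. For a cell with $w_j\le2^a$, let $E_j$ be $(G_{jj}+\eta)^{-1}$ extended by zero. The matrix $\tilde G=G+\eta^{-1}GQ_jG$ has inverse $G^{-1}-E_j$, and $\Tr(\tilde G-G)\le C\eta^{-3}$. Apply \eqref{free} to $Y_a$ and $\tilde G$ with $u^2=2/\eta$, and use \eqref{semi}. With the stated probability,
\[
Y_a\le G^{-1}-E_j+\cS_a[G]+\eta\quad\text{for all these }j .
\]
Define $G'$ by $G'^{-1}=G^{-1}+\cS_a[G]+2\eta-Y_a$. Then $G'^{-1}\ge E_j+\eta$, hence $G'_{jj}\le G_{jj}+\eta$. This proves \eqref{light}.

Start from the matrix $G$ in \eqref{heavy} and apply \eqref{light} for decreasing $a$. The smallest relevant $a$ tends to infinity, so the errors and the exceptional probabilities add up to $o(1)$. Therefore $H\le\Lambda+9\delta+o(1)$ with probability tending to one. Since $\operatorname{Var}\lm(H)\le Cs\to0$ and $\delta$ is arbitrary, Proposition \ref{upper} follows. $\square$

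\subsection{The lower bound}

\begin{proposition}\label{lower}
For the models of Theorems \ref{main} and \ref{indep}, under \eqref{A} and $\Lambda\le C$, we have $\E\lm(H)\ge\Lambda-o(1)$.
\end{proposition}

\textbf{Proof.} Suppose that $\E\lm(H)\le\Lambda-6\delta$ along a subsequence, and put $\lambda_a=\E\lm(H)+a\delta$. Lemma \ref{global}(b) with $D=\lambda_1$ gives $\Lambda^0\le\lambda_1+o(1)$. With $D=\lambda_2$ it shows that $\bar G=\E\mathsf R(\lambda_2-H)$ is a supersolution at level $\lambda_3$. Hence
\begin{equation}\label{Gbar}
\bar G\ge M_{\lambda_3}.
\end{equation}
As $\lambda_5<\Lambda$, there are disjoint sets $U_k$ with finite barriers and $\sum_ke^{-I_{\lambda_5}(U_k)}\ge1$. Fix one of them, $U$, and let $w=I_{\lambda_5}(U)$. By Lemma \ref{stab}(c) and \eqref{Iup}, $w\asymp1/s_U\to\infty$.

We first replace $H_U$ by a local submodel. By Lemma \ref{stab}(b) there is a ray on which $\cF_{\lambda_4,U}\le(1-c_1)w$. On this ray $\cF_{\lambda_3,U}\le(1-c_1)w-c\,\cE_{\lambda_3}$. From now on we work at level $\lambda_3$. We may choose $\psi$ on the ray with
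\[
\cE(\psi)\le Cw,\qquad\cF_U(\psi)\le-2w,\qquad\max_{r\le1}\cF_U(r\psi)\le(1-c_1)w .
\]
For a small $\eta$, let $\psi'$ and $\psi''$ correspond to $(\kappa-\eta)_+$ and $\min(\kappa,\eta)$. The function $h$ is superadditive on $[0,\infty)$, and $\cF_U(r\psi'')\ge0$ for $r\le1$ by Lemma \ref{stab}(a). Therefore
\[
\cF_U(r\psi')\le\cF_U(r\psi)+\tfrac12S_U(\psi',\psi'')\le\cF_U(r\psi)+C\eta\Tr(\kappa-\eta)_+ .
\]
We have $\sum_{a\ge1}2^{-a}(x-2^{-a})_+\le Ch(x)$. So for a large constant $L$ there is $\eta=2^{-a}$, with $L<a\le2L$, for which the last term is at most $c_1w/4$. Then $\Tr\psi'\le Cw$.

Next, let $U'$ be the part of $U$ whose two cells both satisfy
\[
\sum_j\mu\big(U\cap(J_i\times J_j)\big)\Tr(Q_j\psi')\ge\eta'.
\]
There are at most $Cw/\eta'$ such cells $i$, and $S_{U\setminus U'}(\psi',\psi')\le C\eta'w$. For a small constant $\eta'$, Proposition \ref{ldlow} applies to $K=H_{U'}$ and $\psi'$, with $p=(1-c_1/2)w$. It gives
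\[
\Pb\big(K\not\le D^K_{\lambda_3}-\delta/2\big)\ge2e^{-w}.
\]

Let $G_K=\E[\mathsf R(\lambda_2-H)\mid K]$. By \eqref{crude}, Gaussian concentration and \eqref{conc}, outside an event of probability $e^{-w}$ we have $\|K\|\le C$ and $\cS_{H-K}[G_K-\bar G]=o(1)$. Suppose that in addition $\E[\lm(H)\mid K]\le\lambda_1$. Apply Lemma \ref{global}(b) to $H-K$ with $D=\lambda_2-K$, and use \eqref{Gbar}. We find
\[
K\le\lambda_2-\cS_{H-K}[G_K]+o(1)\le D^K_{\lambda_3}-\delta+o(1).
\]
It follows that $\E[\lm(H)\mid K]>\E\lm(H)+\delta$ with probability at least $e^{-w}$.

The matrices $K_k$ obtained in this way from the sets $U_k$ are independent. By Bessel's inequality,
\[
\operatorname{Var}\lm(H)\ge\sum_k\operatorname{Var}\E[\lm(H)\mid K_k]\ge\delta^2\sum_ke^{-I_{\lambda_5}(U_k)}\ge\delta^2 .
\]
This contradicts $\operatorname{Var}\lm(H)\le Cs\to0$. $\square$

\subsection{Proofs of the theorems and corollaries}

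Suppose that one of the two theorems fails for some $\varepsilon$. Take a sequence of models which violate it with constants tending to infinity, and scale them so that $\Lambda=1$. By \eqref{apriori} the first two conditions in \eqref{A} hold. By \eqref{crude} the expectations are bounded, so the violation forces $s\to0$. Thus \eqref{A} holds.

\bigskip

\textbf{Proof of Theorem \ref{indep}.} Propositions \ref{upper} and \ref{lower} give $\E\lm(H)\to1$, a contradiction. $\square$

\bigskip

\textbf{Proof of Theorem \ref{main}.} Proposition \ref{lower} rules out a violation of the right inequality. For the left one, note that $n\to\infty$, since otherwise $s\to0$ would force $\E\lm(H)\to0$. Let $n_0=\lfloor(1-\varepsilon)n\rfloor$ and $q=\lfloor\varepsilon n/2\rfloor$. We regard $\R^{n_0}\subset\R^{n_0+q}\subset\R^n$ and keep the notation $\hat v$ of dimension $n$. Fix a small $\eta>0$. We shall place a block model between $\X_{n_0}$ and $\Lambda_n$.

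\medskip

\textbf{Step 1. We separate the frequencies.} For a large constant $\rho$ and $\omega\in[0,1]$, divide $\T$ into sets $\mathcal J_i$ according to the position of $n|x|/\rho$ between consecutive points of $\mathbb Z+\omega$. Let $\Omega$ be the set where $n|x|/\rho$ is at distance at least $\eta$ from $\mathbb Z+\omega$. For uniform $\omega$, each pair $(x,y)$ lies in $\Omega^2$ with probability at least $1-4\eta$. So the average of $H_{\Omega^2}$ over $\omega$ is a model with measure at least $(1-4\eta)^2\mu$. By convexity we can choose $\omega$ such that the compression $H'$ of $H_{\Omega^2}$ to $\R^{n_0}$ satisfies
\[
\E\lm(H')\ge(1-4\eta)\,\E\lm(\X_{n_0}).
\]
By the Fej\'er--Riesz theorem there are real polynomials $\chi_i$ in $e^{2\pi\mathrm ix}$, of degree at most $q$, such that $|\chi_i|^2$ is the Fej\'er mean of order $q$ of $\mathbf 1_{\mathcal J_i}$. If $\rho$ is large enough in terms of $\varepsilon$ and $\eta$, then
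\begin{equation}\label{chi}
\sum_i|\chi_i|^2=1,\qquad|\chi_i|^2\ge1-\eta^2\ \text{ on }\Omega\cap\mathcal J_i .
\end{equation}
We write $\chi_iv$ for the vector with transform $\chi_i\hat v$.

\medskip

\textbf{Step 2. We construct the block model.} Consider the model $\tilde H$ on $\bigoplus_i\R^{n_0+q}$ with measure $(1-\eta)^3\mu|_{\Omega^2}$, in which $x\in\mathcal J_i$ is assigned the projection of $e_x$, placed in the $i$-th summand. The map $v\mapsto(\chi_iv)_i$ is an isometry of $\R^{n_0}$ into this space. The corresponding compression of $\tilde H$ has the vectors of $H'$ and the measure $(1-\eta)^3|\chi_i(x)\chi_j(y)|^2\mu|_{\Omega^2}$ on $\mathcal J_i\times\mathcal J_j$. By \eqref{chi}, $\E\lm(\tilde H)\ge(1-\eta)^3\,\E\lm(H')$.

Choose $x_i\in\mathcal J_i$, and expand by \eqref{taylor} around $\pm x_i$. Let $\cH_i$ be spanned by the real and imaginary parts of the first $a_0$ vectors of this expansion. The proof of \eqref{crude} bounds the expected norm of the $(a,a')$ term of $\tilde H$ by $C_\rho^{1+a+a'}/(a!\,a'!)$. So for a large constant $a_0$, the compression $H^b$ of $\tilde H$ to $\bigoplus\cH_i$ satisfies $\E\|\tilde H-H^b\|\le\eta$. It is a block model. It satisfies \eqref{A}, because each $\mathcal J_i$ meets at most $\rho+2$ cells and each cell meets at most two of the $\mathcal J_i$. Quantities attached to it carry the superscript $b$.

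\medskip

\textbf{Step 3. We compare the barriers.} Define $T:\bigoplus\cH_i\to\R^n$ by $T\phi=\sum_i\chi_i\phi_i$. By \eqref{chi}, $\|T\|\le1$. For $x\in\Omega\cap\mathcal J_i$ and block diagonal $G\ge0$, \eqref{chi} also gives
\begin{equation}\label{transfer}
\begin{split}
(1-\eta)\,\hat G_{ii}(x)&\le\widehat{TGT^T}(x),\\
(1-\eta)^2|\hat\phi_i(x)|^2&\le|\widehat{T\phi}(x)|^2+\eta\sum_j|\hat\phi_j(x)|^2 .
\end{split}
\end{equation}
Let $\lambda>\Lambda_n$, $M=M_\lambda$ and $\lambda'>(1+\eta)\lambda$. If $TGT^T\le M$, then \eqref{transfer} and $\cS[M]\le\lambda$ yield $\cS^b[G]\le T^T\cS[M]T+\eta\lambda$. Hence
\[
\lambda'-\cS^b[G]\ge T^TM^{-1}T+\lambda'-(1+\eta)\lambda,
\]
and $G'=(\lambda'-\cS^b[G])^{-1}$ again satisfies $TG'T^T\le M$. Iterating from $G=0$, we see that $M^b_{\lambda'}$ exists and that $(M^b_{\lambda'})^{-1}\ge T^TM^{-1}T$.

Consequently $\cE_\lambda(T\psi T^T)\le\cE^b_{\lambda'}(\psi)$ for $\psi\ge0$. For block diagonal $\psi$, \eqref{transfer} gives $S_U(T\psi T^T,T\psi T^T)\ge S^b_U(\psi,\psi)$. Only block diagonal $\psi$ matter for $I^b$. Indeed, removing the other blocks leaves $S_U^b$ unchanged and, by Fischer's determinant inequality, does not increase $\cE^b$. Therefore $I^b_{\lambda'}(U)\ge I_\lambda(U)$ for every $U$, and $\Lambda^b\le(1+\eta)\Lambda_n$.

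Proposition \ref{upper} now gives
\[
(1-4\eta)(1-\eta)^3\limsup\E\lm(\X_{n_0})\le1+2\eta .
\]
For small $\eta$ this contradicts a violation of the left inequality. $\square$

\bigskip

\textbf{Proof of Corollary \ref{nsc}.} Assume the condition on $N_n$. Then $\limsup\Lambda_n/\sqrt n\le\lambda_+$, and \eqref{Iup} with $U=\T^2$ gives $\sigma_n=o(\sqrt n)$. Theorem \ref{main} and concentration give the upper bound for $\lm(\X_n)/\sqrt n$. The lower bound follows from the convergence of the empirical spectral distribution.

Conversely, convergence in probability forces $\sigma_n=o(\sqrt n)$, and hence convergence of the means. So $\limsup\Lambda_n/\sqrt n\le\lambda_+$. For $\lambda>\lambda'>\lambda_+$ we eventually have $N_n(\lambda'\sqrt n)\le1$. Lemma \ref{stab}(b), (c) then give $N_n(\lambda\sqrt n)\le e^{-cn/\sigma_n^2}\to0$. $\square$

\bigskip

\textbf{Proof of Corollary \ref{order}.} Let $\Gamma$ be the explicit expression. By \eqref{crude} and scaling, $\E\|\X_n\|\le C\Gamma$. By \eqref{apriori}, $\Gamma\le C\Lambda_n$. Finally, Theorem \ref{main} and $\sigma_n\le C\,\E\|\X_n\|$ give $\Lambda_n\le C\,\E\|\X_n\|$. $\square$

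\section{Examples}

In the first two examples we use the model $\X_n/\sqrt n$, whose measure is $nB$. For an even function $g$, let $T[g]=n\int g(x)e_xe_x^*\,\mathrm dx$ be the Toeplitz matrix with symbol $g$.

\subsection{Fields with long memory}

\begin{corollary}
If $B$ has a density $b$ and
\[
\lim_{L\to\infty}\ \operatorname*{ess\,sup}_x\int_{\{b(x,y)>L\}}b(x,y)\log b(x,y)\,\mathrm dy=0,
\]
then $\lambda_+<\infty$ and $\lm(\X_n)/\sqrt n\to\lambda_+$ in probability.
\end{corollary}

\textbf{Proof.} The sums $\sum_js_{ij}$ are bounded, and splitting $b$ at $\sqrt n$ shows that $s=o(1/\log n)$. Thus $\lambda_+<\infty$ by Corollary \ref{order}. Let $\lambda>\lambda_+$. By \eqref{qve}, the even function $g(x)=-g(x,\lambda)$ is bounded away from $0$ and $\infty$, and $1/g+\int b(\cdot,y)g(y)\,\mathrm dy=\lambda$. Take $G=T[g]$. Then $G^{-1}\le T[1/g]$ and $\cS[G]=T[\int b(\cdot,y)g_n(y)\,\mathrm dy]$, where $g_n$ is a Fej\'er mean of $g$. The functions $b(x,\cdot)$ are uniformly integrable, so $G^{-1}+\cS[G]\le\lambda+o(1)$. Hence $\limsup\Lambda^0\le\lambda_+$. By Lemma \ref{stab}(c), $e^{-I_\lambda(U)}\le C\mu(U)e^{-c/s}$. So $N(\lambda)\le Cne^{-c/s}\to0$, and Corollary \ref{nsc} applies. $\square$

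\medskip

This covers $b(x,y)\asymp(|x|+|y|)^{-a}$ for $0<a<1$. For $a=1$ and for $1<a<2$, Corollary \ref{order} gives $\E\|\X_n\|\asymp\sqrt{n\log n}$ and $\E\|\X_n\|\asymp n^{a/2}$ respectively. The last order agrees with the scale predicted by Saberi and Moessner \cite{SM} for thresholded Gaussian fields.

Some condition on $b$ is needed even for the semicircle law. Partition $\T$ into countably many sets $A$ of the form $\{\alpha\le|x|<\alpha'\}$, and let $b=\sum_A|A|^{-1}\mathbf 1_{A\times A}$, where $|A|$ is the length of $A$. Then \eqref{qve} gives the semicircle law. If $k$ of the sets have the same length $\ell$, Corollary \ref{order} gives $\E\|\X_n\|\ge c\sqrt{n\log k}$ for $n=\lceil2/\ell\rceil$. A single partition can have this property for every $k$.

\subsection{The transition}

Let $A_1,\dots,A_p$ be a partition of the same form into sets of length $1/p$, and let $b=p\sum_k\mathbf 1_{A_k\times A_k}$. Since Theorem \ref{main} is uniform in the field, $p$ may depend on $n$.

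\begin{corollary}
If $d=n/p\sim\alpha\log n$ with $\alpha>0$, then $\lm(\X_n)/\sqrt n$ converges in probability to the solution $\lambda>2$ of
\[
\frac\alpha2\int_2^\lambda\sqrt{u^2-4}\,\mathrm du=1 .
\]
\end{corollary}

\textbf{Proof.} Let $T_k=T[\mathbf 1_{A_k}]$. Then $\sum T_k=1$, $\Tr T_k=d$ and $S(G,G)=d^{-1}\sum_k(\Tr T_kG)^2$. So $\Lambda^0=2$, and $M_\lambda$ is the scalar $g<1$ with $g+1/g=\lambda$. The function $\varphi(x)=\frac12h(x)-\frac14g^2x^2$ increases on $[0,g^{-2}-1]$ to its maximum $\varphi_*=\frac12\int_2^\lambda\sqrt{u^2-4}\,\mathrm du$.

By Jensen's inequality, $\cF_{\lambda,U}(\psi)\ge d\sum_k\varphi(\Tr(T_k\kappa)/d)$. On each ray take the point where the largest argument equals $g^{-2}-1$. This gives $I_\lambda(U)\ge d\varphi_*$ for all $U$. On the other hand, $\Tr(T_k-T_k^2)=O(\log d)$. Taking for $\psi$ the spectral projection of $T_k$ on $[1/2,1]$, we get $I_\lambda(A_k\times A_k)\le(1+o(1))d\varphi_*$.

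The first bound and Lemma \ref{stab}(c) give $e^{-I_\lambda(U)}\le C_\eta\,\mu(U)e^{-(1-\eta)d\varphi_*}$ for each $\eta>0$. Hence $N(\lambda)=n^{1-\alpha\varphi_*+o(1)}$, which identifies the limit of $\Lambda$. This limit is continuous in $\alpha$, and $s\to0$, so Theorem \ref{main} completes the proof. $\square$

\medskip

The function $\varphi_*$ is the rate function of the largest eigenvalue of the Gaussian orthogonal ensemble \cite{BDG}, as one expects from $p$ nearly independent copies of order $d$.

\subsection{Fields of Toeplitz type}

Suppose that $\Lambda^0=o(\lambda)$, and let $\sigma(U)^2=\sup_{|v|=1}2\int_U|\hat v(x)|^2|\hat v(y)|^2\,\mathrm d\mu$. Then, uniformly in $U$,
\begin{equation}\label{sparse}
I_\lambda(U)=(1+o(1))\frac{\lambda^2}{2\sigma(U)^2}.
\end{equation}
The upper bound comes from $\psi=vv^T$. For the lower bound, recall that $M_\lambda=(1+o(1))/\lambda$ by \eqref{Mb}, and that $\cS[1]\le(\Lambda^0)^2$. Fix $L>1$ and let $\psi'$ correspond to $(\kappa-L)_+$. We have
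\[
\Tr h(\kappa)\ge c_L\|\min(\kappa,L)\|_2^2+\frac L{L+1}\Tr(\kappa-L)_+ .
\]
The terms of $S_U(\psi,\psi)$ that involve $\min(\kappa,L)$ are $o(1)$ times the right side. By \eqref{pure}, eventually
\[
\cF_{\lambda,U}(\psi)\ge\frac{L-1}{2L}\,\lambda\Tr\psi'-\frac{\sigma(U)^2}8(\Tr\psi')^2 .
\]
Maximizing along a ray and letting $L\to\infty$ gives \eqref{sparse}.

So whenever $\Lambda_n^0=o(\Lambda_n)$, the Dyson equation drops out of the formula and only the quartic maximization problems $\sigma(U)$ remain. For independent standard Gaussian $\zeta_j$, this is the case for the Toeplitz field $\zeta_{j-k}$ and the Hankel field $\zeta_{j+k}$, where $\Lambda^0_n\asymp\sqrt n$ and $\Lambda_n\asymp\sqrt{n\log n}$. For both, $\sigma(U)^2$ is obtained by maximizing an integral of $|\hat v|^4$. This is the extremal problem behind the constant of Sen and Vir\'ag \cite{SV}.

\end{document}
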